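# Sharp Maximal Inequalities and Strong Approximation under Limited Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a random walk with $k$-wise independent steps stays close to a fully independent walk with the same marginals. We assume only that $k\ge4$ and that the total variance $v$ is finite. The two walks can be coupled so that, with probability $1-O(1/k)$, they differ by $O(\sqrt{v/k}\,\log^{3/2}k)$ at all times. This rate is optimal up to a factor $\log k$, and a factor $\sqrt{\log k}$ is unavoidable. For the largest excursion outside an arbitrary corridor we remove the logarithms and obtain the optimal Wasserstein error $O(\sqrt{v/k})$. As applications, we recover the maximal inequalities of Kolmogorov, Lévy and Bernstein with their classical constants, up to explicit error terms.

**Keywords:** limited independence, maximal inequalities, strong approximation

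## 1 Introduction

### 1.1 Motivation

Random variables are *$k$-wise independent* if any $k$ or fewer of them are independent. Chernoff-like bounds for their sums go back to Schmidt, Siegel and Srinivasan [SSS95] and to Bellare and Rompel [BR94]. Skorski [Sko22] sharpened the underlying moment estimates for bounded summands of given total variance.

These results let us replace full independence by limited independence, but in a restricted way. They control one sum, need bounded summands, and are stated up to constant factors. Applications such as streaming algorithms must control all partial sums at once [BCI+17, Bla18]. For independent steps, Lévy's inequality and the reflection principle do this very precisely. Their proofs condition on the whole past of the walk, and $k$-wise independence says nothing about such conditional laws. This leads to the following question.

> Let $S_j=X_1+\dots+X_j$, where the steps are $k$-wise independent and otherwise arbitrary. How close is the *trajectory* $(S_1,\dots,S_n)$ to that of a walk with independent steps? How close are their maxima?

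### 1.2 Our Contribution

We obtain:

- a coupling of entire trajectories, with an error that is optimal up to a factor $\log k$;
- the optimal error for maxima relative to arbitrary boundaries;
- a dimension-free principle, which says that suitable noisy observations cannot distinguish limited from full independence.

Throughout, $k\ge4$, and $X_1,\dots,X_n$ are $k$-wise independent real random variables with $0<v=\sum_i\mathbb V[X_i]<\infty$. The variables $X_1',\dots,X_n'$ are independent, with $X_i'$ distributed as $X_i$. The partial sums are $S_j$ and $S_j'$. A *coupling* is a joint law of the vectors $X$ and $X'$.

The letters $C,c$ denote positive absolute constants, and $A\lesssim B$ means $A\le CB$. We put $\|Z\|_d=(\mathbb E|Z|^d)^{1/d}$, write $d_{TV}$ for total variation distance, and let $Q(Z,h)=\sup_t\Pr[t\le Z\le t+h]$ be the concentration function.

#### 1.2.1 Approximation of Trajectories

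**Theorem 1 (Strong Approximation).** *For every $x$ with $\log k\le x\le k/6$ there is a coupling such that*
$$
\Pr\Big[\max_{j\le n}|S_j-S_j'|>\Delta\Big]\lesssim e^{-x},\qquad \Delta=C\sqrt{v/k}\,\big(x+\sqrt x\,\log k\big).\tag{1}
$$

**Remark (Regimes).** For $x=\log k$ the error is $O(\sqrt{v/k}\log^{3/2}k)$. As $k\to\infty$ with $x=o(k)$, the error is negligible compared with the Gaussian deviation $\sqrt{vx}$. The coupling can therefore transfer very small tail probabilities. The number of steps plays no role, and $S'$ need not be close to a Gaussian process.

#### 1.2.2 Sharp Bounds for Maxima

Fix boundaries $a_j\in[-\infty,\infty)$ and $b_j\in(-\infty,\infty]$, not all infinite. Define
$$
M=\max_{j\le n}f_j(S_j),\qquad f_j(s)=\max(s-b_j,\ a_j-s),
$$
and define $M'$ in the same way from $S'$. Then $M\le0$ exactly when the walk stays in the corridor $a_j\le S_j\le b_j$. Special cases of $M$ include $\max_jS_j$, $\max_j|S_j|$ and $S_n$.

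**Theorem 2 (Maxima).** *For all such boundaries,*
$$
\sup_t\big|\Pr[M\le t]-\Pr[M'\le t]\big|\lesssim Q\big(M',\sqrt{v/k}\big),\tag{2}
$$
*and there is a coupling with*
$$
\mathbb E|M-M'|\lesssim\sqrt{v/k}.\tag{3}
$$

**Remark (Sharpness).** Both bounds are attained up to constants, for every $k$. Take $n=k+1$ uniform bits conditioned on even parity, and let $M=\max_jS_j=S_n$. Then $M$ is even, whereas $M'$ is odd with probability $1/2$. So $\mathbb E|M-M'|\ge1/2\gtrsim\sqrt{v/k}$, and both sides of (2) have order $k^{-1/2}$. The assumption $k\ge4$ is needed in (3), because 3-wise independent signs can have $\mathbb E\max_j|S_j|\gtrsim\sqrt n\log n$ [Nar22].

For whole trajectories the logarithms cannot all be removed.

**Theorem 3 (Lower Bound for Trajectories).** *For every $k\ge4$ and all sufficiently large $n$ there are $k$-wise independent uniform signs such that every coupling satisfies*
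$$
\Pr\Big[\max_{j\le n}|S_j-S_j'|\ge c\sqrt{v/k}\,\sqrt{\log k}\Big]\ge0.9 .
$$

#### 1.2.3 Techniques

We design a noisy observation that has almost the same law for $X$ and $X'$, and that nearly determines the trajectory. Coupling the observations then couples the walks.

**Indistinguishable Observations.** We allow a noisy vector-valued sum, together with exact reports of rare events.

**Definition 4.** An *observation* is given by measurable functions $A_i=A_i(X_i)\in\mathbb R^N$, measurable labels $J_i=J_i(X_i)$ in a countable set containing $0$, and a unit vector $\psi\in L^2(\mathbb R^N)$. Its outcome is
$$
Y=\Big(\sum_iA_i+Z,\ J_1,\dots,J_n\Big),
$$
where the noise $Z$ has density $|\psi|^2$ and is independent of $X$. Its *cost* is
$$
\sup_{\xi\in\operatorname{supp}\widehat\psi}\ \sum_i\mathbb V[\langle\xi,A_i\rangle]\ +\ 2\sum_i\Pr[J_i\ne0].
$$
Here $\widehat\psi$ is the unitary Fourier transform with kernel $e^{-\mathrm i\langle\xi,z\rangle}$.

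The cost depends only on the marginals. By Cauchy–Schwarz, three observations of cost at most $\kappa$, with independent noises, together form one observation of cost at most $9\kappa$.

**Lemma 5 (Indistinguishability).** *There is an absolute constant $c_0>0$ with the following property. If an observation has cost at most $c_0k$, then its outcomes $Y$ on $X$ and $Y'$ on $X'$ satisfy*
$$
d_{TV}(Y,Y')\le8\cdot2^{-k/4}.
$$
*In this lemma the $X_i$ may take values in any measurable spaces.*

**Remark (Proof Techniques).** We approximate a *square root* of the conditional density of $Y$ given $X$ by a function of degree $k/2$. The square root is a unit vector in a Hilbert space, so Plancherel's theorem applies with no loss in the dimension $N$.

**Remark (Gaussian Smoothing).** Lemma 5 and Proposition 11 have the following consequence. Let $S$ be a sum of $k$-wise independent random vectors, with covariance $\Sigma$, and let $G$ be an independent standard Gaussian vector. If $\operatorname{tr}\Sigma+2x\|\Sigma\|\le c_0k$, then $d_{TV}(S+G,S'+G)\lesssim e^{-x}+2^{-k/4}$ in every dimension.

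**Tracking the Walk.** From now on $\kappa=c_0k/9$.

**Lemma 6 (Tracking).** *Fix the marginals, and let $\log k\le x\le k/6$. There are an observation of cost at most $\kappa$ and functions $\widehat S_j$ of its outcome such that, for every $k$-wise independent law with these marginals,*
$$
\Pr\Big[\max_j|S_j-\widehat S_j|>C\sqrt{v/k}\,\big(x+\sqrt x\log k\big)\Big]\lesssim e^{-x}.
$$

Theorem 1 follows at once from the two lemmas. Theorem 2 needs two rounds of observation. The first locates the maximum within a few short blocks, and the second measures those blocks more accurately.

### 1.3 Related Work

The closest results are maximal inequalities that hold up to constant factors. Braverman et al. [BCI+17] treated 4-wise independent signs, and Błasiok [Bla18] extended this. Narayanan [Nar22] proved $\mathbb E\max_jS_j^2\lesssim v$ for all centered 4-wise independent steps, together with bounds on higher moments. These results do not compare the law of the maximum with its law under independence.

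Such comparisons are known for a single sum of signs. There the distribution function is determined up to $O(k^{-1/2})$ [BGP12, DGJ+10, DKN10], and this is optimal [DILV24]. For functions of several halfspaces, the independence required in [DKN10, GOWZ10] grows polynomially with their number. A corridor involves up to $2n$ halfspaces. To our knowledge, no rate close to $k^{-1/2}$ was known for maxima or trajectories.

| Statistic | Guarantee | Steps | Source |
|---|---|---|---|
| Final sum | moment bounds | bounded | [SSS95, BR94, Sko22] |
| Final sum | law within $O(k^{-1/2})$ | signs | [BGP12, DGJ+10, DKN10] |
| Maximum | moment bounds | finite moments | [BCI+17, Bla18, Nar22] |
| Maximum, any corridor | coupling within $O(\sqrt{v/k})$ | finite variance | Theorem 2 |
| Trajectory | coupling within $O(\sqrt{v/k}\log^{3/2}k)$ | finite variance | Theorem 1 |

Theorem 1 is modelled on the strong approximation of Komlós, Major and Tusnády [KMT75], although the proof is different. Several of our tools have precedents.

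- Smoothing with band-limited kernels is the FT-mollification of [KNW10, DKN10].
- The claim in Section 3.1 is a Hilbert-space version of estimates for products of scalars [GY14, GKM18].
- Noise is known to hide limited independence from product tests [HLV18], and to make mixtures with matching moments close [WY20].
- Our noisy dyadic sums are the binary tree mechanism of differential privacy [DNPR10, CSS11].
- Theorem 3 combines lattices at many scales, in the spirit of examples in [KL88].

### 1.4 Applications

#### 1.4.1 Maximal Inequalities with Classical Constants

**Corollary 7.** *Let the steps be centered, let $t>0$ and $\log k\le x\le k/6$, and take $\Delta$ from (1).*

1. *(Kolmogorov) $\Pr[\max_j|S_j|\ge t+\Delta]\le v/t^2+Ce^{-x}$.*
2. *(Lévy) If each $X_i$ has a symmetric law, then $\Pr[\max_jS_j\ge t+2\Delta]\le2\Pr[S_n\ge t]+Ce^{-x}$.*
3. *(Bernstein) If $X_i\le1$ for all $i$, then $\Pr[\max_jS_j\ge\sqrt{2vx}+x/3+\Delta]\le Ce^{-x}$.*

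Each statement follows by applying the classical inequality to $S'$ and using (1). In the second, (1) is used once more to return to $S_n$. The third needs only a one-sided bound on the steps, so it applies even when all absolute moments beyond the second are infinite.

#### 1.4.2 Walks with Random Signs

**Corollary 8.** *Let the $X_i$ be $k$-wise independent uniform signs, with $4\le k\le n$.*

1. *(Reflection principle) For every integer $t\ge1$, $\ \Pr[\max_jS_j\ge t]=2\Pr[S_n'\ge t]+O(k^{-1/2})$.*
2. *(Corridors) For any boundaries, the probability that $a_j\le S_j\le b_j$ for all $j\ge n/2$ is within $O(k^{-1/2})$ of its value under independence.*
3. *(Brownian approximation) There is a coupling with a Brownian motion $B$ such that $\max_j|S_j-B_j|\lesssim\sqrt{n/k}\,\log^{3/2}k$ with probability $1-O(1/k)$.*

For the first item, the classical reflection principle gives the formula for $S'$ with error $O(n^{-1/2})$. It also shows that all atoms of $\max_jS_j'$ have mass $O(n^{-1/2})$, so (2) applies.

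For the second item, condition on the steps after time $j_0=\lceil n/2\rceil$. Then $M'=\max(S'_{j_0}+\alpha,\ \beta-S'_{j_0})$ with $\alpha,\beta$ fixed, so $Q(M',\sqrt{n/k})\lesssim k^{-1/2}$. Thus $O(\varepsilon^{-2})$-wise independence fools these corridors with error $\varepsilon$. This much is already needed for majority [DILV24].

The third item combines Theorem 1 with the $O(\log n)$ approximation of $S'$ from [KMT75], which holds with probability $1-O(1/n)$.

## 2 Preliminaries

### 2.1 Moments and Maxima

The following bound corresponds to the middle regime of [Sko22]. Its logarithm is essential in Section 3.1, where the older bound $O(\sqrt{dV}+d)$ would not suffice.

**Proposition 9.** *Let $d\le k$ be a positive even integer. If the $X_i$ are centered, $|X_i|\le1$ and $v\le V\le d$, then $\|S_n\|_d\lesssim d/\log(e+d/V)$.*

*Proof.* This moment is the same as under independence. In that case $\mathbb Ee^{\pm\lambda S_n'}\le\exp(Ve^\lambda)$ for $\lambda>0$. Use $|s|^d\le(d/e\lambda)^d(e^{\lambda s}+e^{-\lambda s})$ with $\lambda=\log(e+d/V)$, for which $Ve^\lambda\le4d$. ∎

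Part (b) below is due to Narayanan [Nar22]. We also need part (a), with its linear dependence on $d$.

**Proposition 10.** *Let the $X_i$ be centered.*

*(a) If $|X_i|\le1$, $v\le1$ and $d\in[4,k]$ is even, then $\|\max_j|S_j|\|_d\lesssim d$.*

*(b) In general, $\|\max_j|S_j|\|_2\lesssim\sqrt v$.*

*Proof.* (a) Let $K\le n$ be the supremum of the norm over all such families of length at most $n$. Put $a=2^{-1/2}$. Let $U_i$ be $X_i\mathbf 1[|X_i|\le a/2]$ minus its mean. Then $|U_i|\le a$ and $\mathbb V[U_i]\le\mathbb V[X_i]$. Also $|X_i-U_i|\le3(X_i^2+\mathbb EX_i^2)$, so Proposition 9 gives $\|\sum_i|X_i-U_i|\|_d\lesssim d$.

Choose $j$ so that the steps before $j$, and the steps after $j$, each have total variance at most $a^2$. Let $M_1,M_2$ be the maximal absolute partial sums of the $U_i$ on these two ranges. By scaling, each has $d$-th norm at most $aK$. Every partial sum of the $U_i$ is bounded in absolute value by
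$$
\Big|\sum_{i<j}U_i\Big|+|U_j|+\max(M_1,M_2).
$$
Hence $K\le Cd+2^{1/d}aK\le Cd+2^{-1/4}K$, which gives $K\lesssim d$.

(b) Take $v=1$, and split each step into its centered parts of size at most $1$ and above $1$. Part (a), after scaling, handles the former. For the latter, $B_i=|X_i|\mathbf 1[|X_i|>1]$ satisfies $\sum\mathbb EB_i\le1$ and $\sum\mathbb V[B_i]\le1$. So $\|\sum(B_i+\mathbb EB_i)\|_2\le3$. ∎

### 2.2 Gaussian Noise

**Proposition 11.** *Let $\Sigma$ be a positive semidefinite $N\times N$ matrix and let $x>0$. The standard Gaussian law on $\mathbb R^N$ is within total variation $2e^{-x}$ of a probability density $|\psi|^2$ such that*
$$
\xi^\top\Sigma\xi\le\operatorname{tr}\Sigma+2x\|\Sigma\|\qquad\text{on }\operatorname{supp}\widehat\psi .
$$

*Proof.* Let $\psi_0$ be the square root of the Gaussian density. Then $|\widehat\psi_0|^2$ is the density of $N(0,I/4)$. By Gaussian concentration for $|\Sigma^{1/2}\xi|$, it gives mass at most $e^{-2x}$ to the set where the inequality fails. Delete this part of $\widehat\psi_0$ and renormalize to obtain $\widehat\psi$. Then $\|\psi-\psi_0\|_{L^2}\le\sqrt2e^{-x}$. By Cauchy–Schwarz, this also bounds the total variation distance. ∎

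### 2.3 Three Known Facts

**Proposition 12 (Esseen [Ess68]).** *Let $W_i$ be independent, and let $W_i^*$ be an independent copy of $W_i$. For every $h>0$,*
$$
Q\Big(\sum_iW_i,\ h\Big)\lesssim h\Big(\sum_i\mathbb E\min(|W_i-W_i^*|,h)^2\Big)^{-1/2}.
$$

**Proposition 13 (O'Donnell–Zhao [OZ18]).** *Let $\varphi$ be a probability density with respect to the uniform measure on $\{-1,1\}^n$. Suppose that its Fourier coefficients of degrees $1,\dots,k$ have $\ell_2$-norm $\varepsilon$. Then $\varphi$ is within total variation $e^k\varepsilon$ of a law of $k$-wise independent uniform signs.*

**Proposition 14 (Minkowski–Hlawka [Hla43]).** *Let $m\ge2$ and $D>0$, and let $B^m$ be the Euclidean unit ball. Some lattice in $\mathbb R^m$ has covolume $2\operatorname{vol}(DB^m)$ and no nonzero vector shorter than $D$.*

## 3 Proofs

### 3.1 Proof of Lemma 5

Put $r=\lfloor k/2\rfloor$. A function of $X$ has *degree at most $r$* if it is a sum of functions that each depend on at most $r$ of the variables.

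**Claim.** *The following holds if $c_0$ is small enough. Let $u_i=u_i(X_i)$ be unit vectors in separable complex Hilbert spaces. Put $m_i=\mathbb Eu_i$ and $d_i=u_i-m_i$, and suppose $\sum_i\mathbb E\|d_i\|^2\le c_0k$. Expand*
$$
F(z)=\bigotimes_i(m_i+zd_i)=\sum_jF_jz^j,\qquad P=\sum_{j\le r}F_j .
$$
*Then $P$ has degree at most $r$, and $\mathbb E\|\bigotimes_iu_i-P\|^2\le2^{1-r}$.*

*Proof of Claim.* The degree bound is clear. Define
$$
W=\Big|\sum_i\langle d_i,m_i\rangle\Big|+\sum_i\|d_i\|^2 .
$$
Since $\|m_i\|\le1$,
$$
\|m_i+zd_i\|^2\le\exp\big(2\operatorname{Re}(z\langle d_i,m_i\rangle)+|z|^2\|d_i\|^2\big).
$$
Therefore $\|F(z)\|\le e^{|z|W}$ for $|z|\le2$. Cauchy's estimate gives $\|F_j\|\le\rho^{-j}e^{\rho W}$ for $0<\rho\le2$.

If $W\le r/10$, take $\rho=2$. Then
$$
\|F(1)-P\|\le2^{-r}e^{r/5}\le2^{-r/2}.
$$
Otherwise take $\rho=r/(10W)<1$. Since $\|F(1)\|=1$,
$$
\|F(1)-P\|\le1+(r+1)e^{r/10}(10W/r)^r\le(40W/r)^r.
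$$
Together these give
$$
\mathbb E\|F(1)-P\|^2\le2^{-r}+\big(40\|W\|_{2r}/r\big)^{2r}.\tag{4}
$$

Now $W$ is at most $c_0k$ plus the absolute values of three centered real sums. Their terms are $\operatorname{Re}\langle d_i,m_i\rangle$, $\operatorname{Im}\langle d_i,m_i\rangle$ and $\|d_i\|^2-\mathbb E\|d_i\|^2$. Each sum has $k$-wise independent terms bounded by $4$, and variance at most $4c_0k$. Since $2r\le k\le3r$, Proposition 9 yields
$$
\|W\|_{2r}\le3c_0r+\frac{Cr}{\log(1/c_0)}\le\frac r{80}
$$
for small $c_0$. Substituting in (4) proves the claim. ∎

Encode the observation by the unit vector
$$
\Psi_X=\psi\Big(\cdot-\sum_iA_i\Big)\otimes e_{J_1}\otimes\dots\otimes e_{J_n},
$$
where the $e_J$ are orthonormal vectors indexed by the labels. For every measurable set $B$ of outcomes,
$$
\Pr[Y\in B]=\mathbb E\|\mathbf 1_B\Psi_X\|^2 .
$$
The Fourier transform of $\Psi_X$ in its continuous variable is
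$$
\widehat\psi(\xi)\bigotimes_iu_i,\qquad u_i=e^{-\mathrm i\langle\xi,A_i\rangle}e_{J_i}.
$$
Comparing $u_i$ with the constant vector $e^{-\mathrm i\,\mathbb E\langle\xi,A_i\rangle}e_0$ shows that
$$
\mathbb E\|u_i-\mathbb Eu_i\|^2\le\mathbb V[\langle\xi,A_i\rangle]+2\Pr[J_i\ne0].
$$
So the claim applies to every $\xi\in\operatorname{supp}\widehat\psi$.

Replace the tensor product by its approximation at each such $\xi$, and invert the Fourier transform. This gives a Hilbert-valued function $P_X$ of degree at most $r$, whose definition uses only the marginals. By Plancherel's theorem,
$$
\mathbb E\|\Psi_X-P_X\|^2\le\delta^2,\qquad\mathbb E\|\Psi_{X'}-P_{X'}\|^2\le\delta^2,\qquad\delta^2=2^{1-r}.
$$
The function $\|\mathbf 1_BP_X\|^2$ has degree at most $2r\le k$, so it has the same mean for $X$ and $X'$. The triangle inequality now gives
$$
\Big|\sqrt{\Pr[Y\in B]}-\sqrt{\Pr[Y'\in B]}\Big|\le2\delta .
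$$
Hence $d_{TV}(Y,Y')\le4\delta\le8\cdot2^{-k/4}$. ∎

### 3.2 Proof of Lemma 6

We may assume that the steps are centered and that $v=1$.

**Large steps.** Put $\tau=2/\sqrt\kappa$ and $T(s)=\max(-\tau,\min(s,\tau))$. Decompose
$$
X_i=U_i+R_i-\mathbb ER_i,\qquad U_i=T(X_i)-\mathbb ET(X_i),\qquad R_i=X_i-T(X_i).
$$
Then $|U_i|\le2\tau$ and $\mathbb V[U_i]\le\min(\tau^2,\mathbb V[X_i])$. Let the label $J_i$ be $R_i$ rounded toward zero to a multiple of $\tau/n$. By Chebyshev's inequality, the labels contribute at most $2/\tau^2=\kappa/2$ to the cost. They determine every partial sum of the $R_i-\mathbb ER_i$ within $\tau$.

**Dyadic blocks.** Let $t_j=\sum_{i\le j}\mathbb V[U_i]\le1$ and $L=\lfloor\log_2k\rfloor$. The blocks of level $l\in\{0,\dots,L\}$ are
$$
\{j:\ (a-1)2^{-l}<t_j\le a2^{-l}\},\qquad a=1,\dots,2^l,
$$
where indices with $t_j=0$ join the first block. Some blocks may be empty. Write $U(I)=\sum_{i\in I}U_i$. A block of level $l$ satisfies
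$$
\mathbb V[U(I)]\le2^{-l}+\tau^2\lesssim2^{-l}.\tag{5}
$$

**The observation.** For a large absolute constant $K$, set
$$
s_l^2=K\,(L+x2^{-l/2})/k.
$$
Consider the vector with one coordinate $U(I)/s_l$ for each block $I$ of each level $l$. It has the form $\sum_iA_i(X_i)$. Let $\Sigma$ be its covariance matrix. The blocks of one level are disjoint, so
$$
\operatorname{tr}\Sigma\le\sum_ls_l^{-2}\lesssim k/K.
$$
Let $\theta$ be a unit vector, and let $\theta_l$ be its part at level $l$. By (5) and Cauchy–Schwarz,
$$
\theta^\top\Sigma\theta\lesssim\Big(\sum_l2^{-l/2}|\theta_l|/s_l\Big)^2\le\sum_l2^{-l}s_l^{-2}\lesssim\frac k{Kx}.
$$
For large $K$ we thus have $\operatorname{tr}\Sigma+2x\|\Sigma\|\le\kappa/2$. Observe the labels, and observe this vector with the noise from Proposition 11. The total cost is at most $\kappa$.

**The estimate.** Let $j$ lie in the block $I$ of level $L$. The indices before $I$ form a disjoint union of at most one block from each level. Define $\widehat S_j$ by adding the observed coordinates of these blocks, each multiplied by its $s_l$, to $\sum_{i\le j}(J_i-\mathbb ER_i)$.

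Apart from the rounding error $\tau$, there are two sources of error.

The first is the accumulated noise. At the price of $2e^{-x}$ in probability, we may take the noise to be standard Gaussian. This error is then a centered Gaussian variable of variance at most $\sum_ls_l^2\lesssim(L^2+x)/k$. There are at most $k\le e^x$ choices of $I$. With probability $1-O(e^{-x})$, all these errors are $O\big(\sqrt{x(L^2+x)/k}\big)$.

The second is the partial sum of the $U_i$ inside $I$. Choose an even $d\in[2x,2x+2]$; the range of $x$ ensures $4\le d\le k$. By (5) and Proposition 10(a), rescaled by $C/\sqrt k$, the largest such sum has $d$-th norm $O(x/\sqrt k)$. By Markov's inequality, it exceeds $Cx/\sqrt k$ with probability at most $e^{-2x}$. A union bound over $I$ completes the proof. ∎

### 3.3 Proof of Theorem 1

Apply the observation of Lemma 6 to $X$ and to $X'$. By Lemma 5, the outcomes can be coupled so that $Y=Y'$ except with probability $8\cdot2^{-k/4}\le8e^{-x}$. Sample $X$ from its conditional law given $Y$, and $X'$ from its conditional law given $Y'$. When $Y=Y'$ and both estimates succeed, both walks are close to the same trajectory $\widehat S$. The triangle inequality gives (1). ∎

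### 3.4 Proof of Theorem 2

By shifting and rescaling the boundaries, assume that the steps are centered and that $v=1$. Both $M$ and $M'$ differ from the constant $\max_jf_j(0)$ by at most the largest absolute partial sum. Proposition 10(b) therefore gives
$$
\|M-M'\|_2\lesssim1\ \text{ under every coupling},\qquad Q(M',k^{-1/2})\gtrsim k^{-1/2}.\tag{6}
$$
The second bound holds because $M'$ lies in an interval of length $O(1)$ with probability at least $1/2$. This settles the theorem for bounded $k$, so assume that $k$ is large.

We keep $\tau$, $U_i$ and $J_i$ from Section 3.2. Let $m$ be the largest power of two not exceeding $k^{1/10}$. Let $I_1,\dots,I_m$ be the blocks of level $\log_2m$.

**First round.** Apply Lemma 6 with $x=2\log k$. Except with probability $O(k^{-2})$,
$$
\max_j|S_j-\widehat S_j|\le\eta,\qquad\eta=Ck^{-1/2}\log^{3/2}k.\tag{7}
$$
Let $\mathcal C$ be the set of blocks that contain an index $j$ with $f_j(\widehat S_j)\ge\max_if_i(\widehat S_i)-2\eta$. Suppose (7) holds. Then every maximizer of $f_j(S_j)$ lies in a block of $\mathcal C$. Moreover, every $I\in\mathcal C$ has $\max_{j\in I}f_j(S_j)\ge M-4\eta$.

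**Claim.** *For both $X$ and $X'$, we have $\Pr[|\mathcal C|\ge5]\lesssim k^{-1/2}$.*

*Proof of Claim.* The set $\mathcal C$ is a function of the outcome. By Lemma 5 it therefore suffices to treat $X'$. Write $M'_p=\max_{j\in I_p}f_j(S_j')$.

Any five blocks include three, $I_p,I_q,I_s$, with $q-p\ge2$ and $s-q\ge2$. If they belong to $\mathcal C$ and (7) holds, their maxima are finite and
$$
|M'_q-M'_p|\le4\eta,\qquad|M'_s-M'_p|\le4\eta.\tag{8}
$$

Fix such a triple. Let $D_1$ be the sum of the steps strictly between $I_p$ and $I_q$. Let $D_2$ be the sum of those strictly between $I_q$ and $I_s$. Over each of these two gaps,
$$
\sum_i\mathbb V[U_i]\ge1/m-\tau^2\ge1/(2m).
$$
For an independent copy $X_i^*$ of $X_i'$,
$$
2\mathbb V[U_i]=\mathbb E\big(T(X_i')-T(X_i^*)\big)^2\le\mathbb E\min(|X_i'-X_i^*|,2\tau)^2.
$$
Since $\eta\ge\tau$ for large $k$, Proposition 12 shows that $Q(D_1,8\eta)$ and $Q(D_2,8\eta)$ are $O(\eta\sqrt m)$.

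Condition on all steps outside the two gaps. Then $M'_p$ is fixed, and $M'_q=\max(D_1+\alpha,\ \beta-D_1)$ with fixed $\alpha,\beta\in[-\infty,\infty)$. The first inequality of (8) thus confines $D_1$ to two intervals of length $8\eta$. Given also the steps in the first gap, the second inequality confines $D_2$ in the same way.

So (8) has probability $O(m\eta^2)$. Summing over triples gives $O(m^4\eta^2)=O(k^{-3/5}\log^3k)$, which is $O(k^{-1/2})$. ∎

**Second round.** Put $h=6/\sqrt\kappa$. Fix a unit vector $\psi_1\in L^2(\mathbb R)$ whose Fourier transform is smooth and supported in $[-1,1]$. Let $\zeta_1,\dots,\zeta_4$ be independent with density $|\psi_1|^2$, and independent of all other variables. Set
$$
\Xi=2+\max_a|\zeta_a|,\qquad\text{so that }\ \mathbb E\Xi\lesssim1 .
$$

For each fixed nonempty set $\mathcal D$ of at most four nonempty blocks, we make two more observations.

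1. Observe the labels $J_i$. For the $a$-th block $I$ of $\mathcal D$, also observe $\sum_{i<\min I}U_i+h\zeta_a$. The cost is at most $\kappa/2+16/h^2\le\kappa$.
2. Apply Lemma 6, with $x=2\log k$ and fresh noise, to the $U_i$ in the blocks of $\mathcal D$. By (5) their total variance is $O(1/m)$. Except with probability $O(k^{-2})$, all their partial sums are estimated within $O(\eta/\sqrt m)\le h/2$.

These observations give an estimate $\widetilde S_j^{\mathcal D}$ for every $j$ in a block of $\mathcal D$. When the second one succeeds, the error is at most $\tau+h|\zeta_a|+h\le h\Xi$. Define
$$
\widehat M=\begin{cases}\max\{f_j(\widetilde S_j^{\mathcal C}):\ j\in I\in\mathcal C\}&\text{if }|\mathcal C|\le4,\\ \max_jf_j(\widehat S_j)&\text{otherwise.}\end{cases}
$$
There are at most $m^4\le k$ sets $\mathcal D$. Hence, except with probability $O(1/k)$,
$$
|\widehat M-M|\le h\Xi+\eta\,\mathbf 1[|\mathcal C|\ge5].\tag{9}
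$$
The same holds for the estimate $\widehat M'$ built from $X'$.

For fixed $\mathcal D$, the event $\{\mathcal C=\mathcal D,\ \widehat M\in B\}$ depends on three observations with independent noises. Their joint cost is at most $9\kappa=c_0k$. The event $\{|\mathcal C|\ge5,\ \widehat M\in B\}$ depends on the first round alone. Applying Lemma 5 to each of these events and summing gives
$$
d_{TV}(\widehat M,\widehat M')\lesssim k2^{-k/4}\lesssim1/k.\tag{10}
$$

**Proof of (3).** Couple the two estimates using (10), and extend the coupling by conditional sampling. Outside an event of probability $O(1/k)$, the estimates agree and (9) holds for both. On that event use (6) and Cauchy–Schwarz. With the claim, this gives
$$
\mathbb E|M-M'|\lesssim h+\eta k^{-1/2}+k^{-1/2}\lesssim k^{-1/2}.
$$

**Proof of (2).** By the claim, (9) and (10), there is $\varepsilon\lesssim k^{-1/2}$ that bounds each of
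$$
\Pr[|\widehat M-M|>h\Xi],\qquad\Pr[|\widehat M'-M'|>h\Xi],\qquad d_{TV}(\widehat M,\widehat M').
$$
The variable $\Xi$ is independent of the walk, and $Q(Z,sh)\le(s+1)Q(Z,h)$. Therefore
$$
\big|\Pr[M\le t]-\Pr[\widehat M\le t]\big|\le\Pr[|M-t|\le h\Xi]+\varepsilon\lesssim Q(M,h)+\varepsilon,\tag{11}
$$
and likewise for $M'$.

It remains to bound $Q(M,h)$. Let $\lambda=2\mathbb E\Xi$, so that $\Pr[\Xi\le\lambda]\ge1/2$. For every $t$,
$$
\begin{aligned}
\tfrac12\Pr[|M-t|\le h]&\le\Pr[|\widehat M-t|\le(1+\lambda)h]+\varepsilon\\
&\le\Pr[|M'-t|\le(1+\lambda+\Xi)h]+3\varepsilon\\
&\lesssim Q(M',h)+\varepsilon .
\end{aligned}
$$
Together with (10) and (11), this bounds the left side of (2) by $O(Q(M',h)+\varepsilon)$. Since $h\lesssim k^{-1/2}$, the second part of (6) finishes the proof. ∎

### 3.5 Proof of Theorem 3

We force the Fourier coefficients of the trajectory to lie near a lattice, in about $\log k$ frequency bands at once.

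**Coordinates.** For $\omega_j=(j-\frac12)\pi$, define
$$
y_j(X)=\sqrt{2/n}\,\sum_{i=1}^n\cos(\omega_ji/n)X_i=\omega_j\int_0^1\sqrt2\sin(\omega_ju)\,\frac{S_{\lfloor nu\rfloor}}{\sqrt n}\,du .
$$
The systems $\sqrt2\sin(\omega_ju)$ and $\sqrt2\cos(\omega_ju)$ are each orthonormal on $[0,1]$. Bessel's inequality gives
$$
\frac1n\max_i|S_i-S_i'|^2\ge\sum_j\frac{|y_j(X)-y_j(X')|^2}{\pi^2j^2}.\tag{12}
$$
Put $L=\lfloor\log_2k\rfloor-1$. For $l=1,\dots,L$, let $y^{(l)}=(y_j)_{2^l\le j<2^{l+1}}$. The vector $y=(y^{(l)})_l$ has dimension at most $k$. As $n\to\infty$, $y(X')$ converges in law to a standard Gaussian vector.

**Lattices.** Let $D=K\sqrt k$ for a large absolute constant $K$. In dimension $m=2^l$, take the lattice $\Lambda_l$ from Proposition 14. Set
$$
\Lambda_l^*=\{z:\langle z,\xi\rangle\in2\pi\mathbb Z\text{ for all }\xi\in\Lambda_l\},\qquad\rho_l=\frac m{30D}.
$$
Since $\operatorname{vol}(B^m)\le(2\pi e/m)^{m/2}$, the closed $\rho_l$-neighborhood of $\Lambda_l^*$ has density at most
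$$
\frac{2\operatorname{vol}(DB^m)\operatorname{vol}(\rho_lB^m)}{(2\pi)^m}\le2\Big(\frac{eD\rho_l}m\Big)^m\le2\cdot10^{-m}.
$$
By averaging, some translate $\Gamma_l$ of $\Lambda_l^*$ has a closed $\rho_l$-neighborhood of Gaussian measure at most $2\cdot10^{-m}$. These measures sum to less than $0.03$. So, for large $n$,
$$
\Pr\big[\operatorname{dist}(y^{(l)}(X'),\Gamma_l)>\rho_l\text{ for all }l\big]\ge0.95.\tag{13}
$$

**The distribution.** Let $\varphi_l\ge0$ be smooth and $\Lambda_l^*$-periodic, with average $1$ and with support within distance $\rho_l/2$ of $\Gamma_l$. With $\Lambda=\bigoplus_l\Lambda_l$, expand
$$
\varphi(y)=\prod_l\varphi_l(y^{(l)})=1+\sum_{\xi\in\Lambda\setminus\{0\}}c_\xi e^{\mathrm i\langle\xi,y\rangle},\qquad|c_\xi|\le1,\quad\sum_\xi|c_\xi|<\infty .
$$

Fix $\xi$ and write $\langle\xi,y(X')\rangle=\sum_i\theta_iX_i'$. Then
$$
e^{\mathrm i\langle\xi,y(X')\rangle}=\prod_i(\cos\theta_i+\mathrm iX_i'\sin\theta_i).
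$$
The squared moduli of its Fourier coefficients of degree at most $k$ sum to at most
$$
2^k\prod_i\big(1-\tfrac12\sin^2\theta_i\big)\ \longrightarrow\ 2^ke^{-|\xi|^2/2}\qquad(n\to\infty).
$$

The lattice $\Lambda$ has minimum distance at least $D$. By comparing volumes, it has at most $(2q+3)^k$ points of length below $(q+1)D$. Let $\Pi$ be the projection onto degrees at most $k$. Dominated convergence gives
$$
\limsup_{n\to\infty}\big\|\Pi\big(\varphi(y(X'))-1\big)\big\|_2\le2^{k/2}\sum_{q\ge1}(2q+3)^ke^{-q^2K^2k/4}\le e^{-3k}
$$
when $K$ is large.

For large $n$, normalize $\varphi(y(\cdot))$ to a probability density on the cube. Its coefficients of degrees $1,\dots,k$ then have norm at most $e^{-2k}$. Proposition 13 provides $k$-wise independent uniform signs $X$ with
$$
\Pr\big[\operatorname{dist}(y^{(l)}(X),\Gamma_l)\le\rho_l/2\text{ for all }l\big]\ge1-e^{-k}.\tag{14}
$$

Under any coupling, the events in (13) and (14) hold together with probability at least $0.9$. In that case (12) gives
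$$
\frac1n\max_i|S_i-S_i'|^2\ge\sum_{l=1}^L\frac{(\rho_l/2)^2}{\pi^24^{l+1}}=\frac L{(120\pi D)^2}\gtrsim\frac{\log k}k .
$$
Since $v=n$, the theorem follows. ∎

## 4 Conclusion

For $k\ge4$ and steps of finite variance, $k$-wise independence determines the law of the maximum up to the optimal distance $\sqrt{v/k}$, relative to any corridor. It determines the law of the whole trajectory at the same scale, up to logarithmic factors. We have not found the exact power of the logarithm for trajectories; Theorems 1 and 3 place it between $1/2$ and $3/2$. Lemma 5 does not depend on the dimension or on the order of the steps, so it may also be useful for empirical processes.
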